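# List clustering of multi-view neighbor graphs at the accuracy of seeded belief propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrative clustering builds a neighbor graph from each data type and must learn, without labels, how to combine the graphs. We ask how much accuracy is lost by not knowing how to combine them. Our benchmark is an oracle that knows how neighborhoods depend on classes, is told a small fraction of the labels, and runs belief propagation across the views after a slight random thinning. We prove that a polynomial-time algorithm with neither the model nor any labels returns a bounded list of clusterings, one of which matches this oracle to any prescribed tolerance. The graphs must have bounded degree, be exchangeable within classes, be nearly independent given the classes, and satisfy a positivity condition. No parametric form, independence of edges or signal strength is assumed. The number of classes is any fixed integer, and a small fraction of the data may be altered by an adversary. The constants in the result are not explicit.

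**Keywords:** Multi-omics data; Nearest neighbors; Belief propagation; Fantope

## 1 Introduction

Disease subtypes may be visible only when several molecular profiles are analyzed together. Park, Xu and Zhao (2021) form nearest-neighbor kernels from each profile, learn weights for the profiles and kernels, and cluster through a relaxation over the Fantope. They prove exact recovery for sub-Gaussian clusters when each cluster is separated from the others, in some view, by a squared distance of the order of the dimension. Integration matters most when this fails and every graph is noisy. The question is then whether unlabeled data can reveal the best way to combine the graphs.

Sharp answers are known for parametric models. For sparse block models, Decelle et al. (2011) predicted the accuracy of efficient algorithms from belief propagation. Recovery better than chance above the Kesten–Stigum threshold was proved by Massoulié (2014), Mossel et al. (2018) and Abbe and Sandon (2018), and made robust to corruption by Ding et al. (2021) and Mohanty et al. (2024). Optimal accuracy is known for two symmetric communities (Mossel et al., 2016; Yu and Polyanskiy, 2023), and for more communities under conditions on the signal (Chin and Sly, 2021; Gu and Polyanskiy, 2023). Recent multi-view thresholds concern block models and Gaussian noise (Gong et al., 2026; Yang et al., 2026). These results rely on independent edges or entries, which neighbor graphs do not have. With several classes there is a further difficulty: some distinctions may become detectable only after others have been learned, so one spectral initialization need not suffice.

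In this article, we treat arbitrary bounded-degree graphs that are exchangeable within classes and nearly independent across views, subject to a positivity condition. We show that the accuracy of slightly thinned belief propagation, given the true model and a small fraction of labels, can be reached with neither. The output is a list of bounded length. Our algorithm manufactures noisy labels for small reserves of subjects. We prove that in each round either the oracle has no advantage left, or a Fantope program produces labels that carry a new direction of information. The second case can occur only a bounded number of times.

Several ingredients have precedents. Conditional independence of views goes back to Blum and Mitchell (1998). Alternation between views appears in turbo decoding (Berrou et al., 1993) and in Lederman and Talmon (2018), and Bordenave et al. (2018) study the spectra of randomly permuted matrices. Block models with a few revealed labels are studied by Kanade et al. (2016). We borrow local refinement of a rough estimate from Mossel et al. (2016), differentiation in the amount of side information from Montanari (2008), and semidefinite programming on sparse graphs from Guédon and Vershynin (2016).

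## 2 Methods

### 2.1 Neighbor graphs

There are $n$ subjects with fixed unknown labels $z_i\in[K]$, and $M$ views, where $K,M\ge2$. Each view gives each subject a *type* from a finite set $\mathcal A$ and an ordered *list* of at most $g$ distinct other subjects. The type determines the length of the list. For example, the list may hold the nearest neighbors, and the type may record rounded values of several kernels. We assume the following.

**(A1)** The law of each view is unchanged when subjects are renamed by a class-preserving permutation.

**(A2)** In each view, no subject is on more than $\Delta$ lists.

Condition (A1) holds when subjects are i.i.d. within classes and the graph construction ignores their names. Condition (A2) can be enforced by dropping hubs. Let $\mathcal D$ be the Kullback–Leibler divergence of the joint law of the views from the product of their laws, given $z$. Conditional independence means $\mathcal D=0$.

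A *table* $p=(\pi,p_1,\dots,p_M)$ consists of class proportions $\pi$ and conditional laws $p_m(a,\mathbf k\mid k)$. Here $a$ is the type in view $m$ of a subject of class $k$, and $\mathbf k$ is the sequence of labels on its list. The *empirical table* records the corresponding frequencies in the sample. Let $\mathcal P_c$ be the set of tables with

$$\pi_k\ge c,\qquad p_m(a,\mathbf k\mid k)\ge c\,p_m(a,\mathbf k'\mid k')\quad\text{for all }m,a,\mathbf k,\mathbf k',k,k'. \tag{1}$$

Apart from (1), the labels on a list may depend on each other in any way.

### 2.2 A semi-supervised oracle

A table generates a random tree. The root has *kind* $0$ and a label drawn from $\pi$. A vertex of kind $b$ and label $k$ draws a type and the labels of its children from $p_m(\cdot\mid k)$, independently for each view $m\ne b$. The children drawn in view $m$ have kind $m$. This tree describes what one sees by following lists and changing view at every step.

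Delete each non-root vertex, with its descendants, with probability $\varepsilon$. Reveal the label of each remaining non-root vertex with probability $\eta$. Let $\operatorname{Acc}(p,\varepsilon,\eta)$ be the Bayes accuracy for the root label, given the remaining tree, its types and the revealed labels.

Belief propagation of increasing depth attains this accuracy. It uses exact likelihoods, so it is at least as good as any weighting of views and kernels applied to these observations.

### 2.3 Multi-view clustering

The accuracy of a labeling $\hat z$ is the fraction of subjects with $\hat z_i=z_i$.

**Theorem 1.** *Fix $K,M,g,\Delta,\mathcal A$, $c>0$ and $\varepsilon\in(0,1)$. There are $\delta>0$, integers $Q,n_0$, and a randomized polynomial-time algorithm with the following property.*

*Let $n\ge n_0$ and assume (A1) and (A2). The algorithm sees only the views, after an adversary has altered the types and lists of at most $\delta n$ subjects. It returns at most $Q$ labelings. Outside an event of probability at most $(\mathcal D+1)/(\delta n)$, one of them has accuracy at least*

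$$\operatorname{Acc}(p,\varepsilon,\delta)-\varepsilon$$

*for every $p\in\mathcal P_c$ whose entries are within $\delta$ of the unaltered empirical table. If $\mathcal D=0$, the exceptional probability is at most $e^{-\delta n}$.*

The constants are uniform over $\mathcal P_c$, including tables at a phase transition. The proof occupies Sections A–C of the supplement.

### 2.4 Algorithm

The algorithm has one integer parameter $N$, which does not depend on $n$. First, every list containing a subject who violates (A2) is emptied and given a special type.

Let $J=MK$, and let $\beta$ be a power of two with $J\beta\le\varepsilon/2$. Independently assign each subject to one of the *reserves* $S_1,\dots,S_J$, with probability $\beta$ each, or otherwise to the *core* $S_0$. Give each subject a *tag* in $[0,1]$ made of $N$ random binary digits. Round $j$ will choose a view $b_j$ and attach a bit to each subject of $S_j$.

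The *observed tree* of kind $b$ at a subject is obtained by following lists as in Section 2.2, omitting view $b$ at the root. The root and the core vertices show their types in the views followed from them. Every other vertex is a leaf and shows the index of its reserve. Once round $j$ is complete, a leaf of kind $b_j$ in $S_j$ also shows its bit and tag.

A *rule* is a rational-valued function of finitely many levels of an observed tree and finitely many digits of its tags. It may also take a vertex in these levels and a class as arguments. Fix enumerations of the rules and of the rationals.

In round $j$, write $S=S_j$. Branch over $b=b_j\in[M]$, a kind $b_0$, three of the first $N$ rules, an integer $R\le N$, and one of the first $N$ rationals $\tau$. Each branch does the following.

1. From the kind-$b$ trees rooted in $S$, form a vector $q\in\mathbb R^S$ by the first rule and a matrix $H\in\mathbb R^{S\times(S_0\times[K])}$ by the second. The entry $H_{i,(i',k)}$ sums that rule, at class $k$, over the vertices occupied by $i'$ in the tree at $i$. Likewise form $T\in\mathbb R^{S_0\times S}$ by the third rule, from the kind-$b$ leaves of the kind-$b_0$ trees rooted in $S_0$.

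2. Let $\mathcal X$ be the set of matrices $X=[q,H]Z[q,H]^T$ with $Z\succeq0$, $Z_{00}=1$, $\operatorname{diag}(Z)\le1$ and $\sum_iX_{ii}^2\le Rn$. Solve the Fantope problem
$$\min_{0\preceq P\preceq I,\ \operatorname{tr}P\le K}\ \max_{X\in\mathcal X}\ \langle I-P,\,TXT^T\rangle. \tag{2}$$
Let $E$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. Then $\dim E\le2K$.

3. Branch over the points $x$ of a $\sqrt n$-net of the ball of radius $N\sqrt n$ in $E$. Minimize $|Tu-x|$ over
$$\mathcal U=\Big\{u=q+Hw:\ 0\le w\le1,\ \sum_iu_i^4\le Rn\Big\}.$$
Attach the bit $\mathbf 1\{u_i>\tau\}$ to each $i\in S$.

Infeasible branches are dropped. For every branch after $0,1,\dots,J$ rounds, apply each $[K]$-valued rule among the first $N$ to the kind-$0$ trees, and output the resulting labeling.

The number of branches does not depend on $n$. The programs are convex and need only be solved approximately: errors $n$ in (2), $\sqrt n$ in step 3, and a factor of two in $R$ merely change constants in the proof. The running time is therefore polynomial.

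## 3 Results

### 3.1 Purity

Some ambiguity in the output is unavoidable. Suppose two views have empty lists and independent binary types. The class could be a slightly noisy copy of either type, and the data cannot tell which.

The *purity* of a partition is the fraction of subjects belonging to the most frequent class of their cell.

**Corollary 1.** *On the successful event of Theorem 1, the common refinement of the output has at most $K^Q$ cells and purity at least $\operatorname{Acc}(p,\varepsilon,\delta)-\varepsilon$. Given the labels of $O(\varepsilon^{-2}\log(Q/\varepsilon))$ random subjects, one can select a single labeling of accuracy at least $\operatorname{Acc}(p,\varepsilon,\delta)-2\varepsilon$, with probability at least $1-\varepsilon$.*

Thus a bounded number of labels replaces both the oracle's linear number of labels and its knowledge of the model.

### 3.2 An explicit bound

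**Corollary 2.** *Let $p\in\mathcal P_c$ have lists of length $g$. Suppose that, in each view, a random entry on the list of a class-$k$ subject has class $k'$ with probability $\theta\mathbf 1\{k'=k\}+(1-\theta)/K$. If $(M-1)g\theta^2>1$, the error guaranteed by Theorem 1 is at most*

$$\frac{2(1-\theta^2)}{M\big(\theta^2-\frac1{(M-1)g}\big)}+o(1)\qquad\text{as }\varepsilon\to0.$$

### 3.3 Block models

The benchmark can equal the information-theoretic optimum. Consider two equally likely classes, with edge probabilities $a/n$ within classes and $a'/n$ between them, where $a,a'>0$. Put $d=(a+a')/2$ and $\theta=(a-a')/(a+a')$.

Take a Poisson$(d)$ branching tree in which each child copies its parent's label with probability $(1+\theta)/2$. Let $p^*$ be the limit, as $L\to\infty$, of the Bayes accuracy for the root given the labels at depth $L$. Mossel et al. (2016) show that no estimator on the graph has asymptotic accuracy above $p^*$, up to swapping the classes.

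**Corollary 3.** *Suppose $d\theta^2>1$. For every $\gamma>0$ there are $\delta>0$ and a polynomial-time algorithm with the following property. After any $\delta n$ edge insertions and deletions, it returns a bounded list which, with probability tending to one, contains a labeling of accuracy at least $p^*-\gamma$.*

## 4 Discussion

Under our assumptions, not knowing how to combine the graphs costs asymptotically nothing against the oracle, beyond a bounded ambiguity. The result has limits. The constants come from compactness, so the algorithm is not a practical procedure. The oracle sees only paths that change view at every step, and it need not be information-theoretically optimal. The thinning is used in Lemma 3, and we do not know whether it can be removed at a discontinuous phase transition. Explicit constants and growing $K$ remain open.

## Supplementary Material

### A. Analysis on the tree

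Fix $p\in\mathcal P_c$. A *system* is a sequence $(b_i,h_i)_{i\le j}$ with $b_i\in[M]$ and $h_i\in[0,1]^K$. Its random tree is generated as in Section 2.2, without deletions, from a root $o$ of any kind $b$ with label drawn from $\pi$. We write $\mathbb E_b$ for expectation. Non-root vertices are independently assigned to the core or to reserves, and reserve vertices are leaves. A leaf $v$ of kind $b_i$ in $S_i$, $i\le j$, has a uniform tag and a bit with mean $h_i(z_v)$.

For $t\in(0,1)$, let $\mathcal B=\mathcal B_t$ record the types, the assignments, which tags are below $t$, and the bits having those tags. Constants $C$ never depend on a depth unless it is shown as a subscript.

Let $\ell_v\in\mathbb R^K$ be the likelihood of $z_v$ given the observations at and below $v$, normalized by $\pi^T\ell_v=1$. On an infinite tree it is a martingale limit. For $w$ a proper ancestor of $v$, let $\Gamma_{wv}(k,k')$ be proportional to the probability, given $z_w=k$, of $z_v=k'$ together with the observations in the subtree of $w$ outside that of $v$. Normalize by $\pi^T\Gamma_{wv}\mathbf 1=1$.

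By (1), the entries of a one-step matrix are within a factor $c^{-M}$ of each other. Since $\Gamma_{wv}$ is proportional to a product of such matrices, its entries lie in $[1/C,C]$. So do those of $\ell_v$ for core $v$. For $\Gamma=\Gamma_{wv}$, define

$$D_{wv}=\Gamma-\Gamma\mathbf 1\pi^T\Gamma,\qquad d_{wv}=\|D_{wv}\|,\qquad \Psi_{wv}(x)=\frac{\Gamma x}{\pi^T\Gamma x}=\Gamma\mathbf 1+\frac{D_{wv}x}{\pi^T\Gamma x}, \tag{3}$$

and set $d_{vv}=1$. Then $\ell_w=\Psi_{wv}(\ell_v)$.

On the simplex $\{x\ge0:\pi^Tx=1\}$, the map $\Psi_{wv}$ is $Cd_{wv}$-Lipschitz. Comparing $\Psi_{wv}(e_k)$ with $\Psi_{wv}(\mathbf 1)$ shows that its image has diameter at least $d_{wv}/C$. The maps compose along paths, so

$$d_{ov}\le C\,d_{ow}\,d_{wv}. \tag{4}$$

We repeatedly use the *branching property*. The matrix $\Gamma_{ov}$ does not involve the assignment or the subtree of $v$. Given $z_v$, that subtree is independent of everything outside it. For core $v$, conditional expectations of its nonnegative functions are at most $1/c$ times those for a fresh tree of the same kind.

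Put $a_L=\max_b\mathbb E_b\sum_{|v|=L}d_{ov}^2$, where $|v|$ is depth. By (4), $a_{L+L'}\le Ca_La_{L'}$, so $\rho=\lim a_L^{1/L}$ exists.

For $b\in[M]$, define two subspaces of $\mathbb R^K$.

- $\mathcal N_b$ consists of the $f$ with $\sup_LA_L^b(f)<\infty$, where
$$A_L^b(f)=\sum_{b_0=0}^M\mathbb E_{b_0}\sum_{|v|=L,\ \operatorname{kind}(v)=b}|D_{ov}f|^2.$$
It contains $\mathbf 1$. By finite dimensionality, $A_L^b(f)\le C|f|^2$ on $\mathcal N_b$.

- $\mathcal G_b$ consists of the limits of $(\mathbb E_b[F_r\mid z_o=k])_{k}$ along sequences
$$F_r=\kappa_r+\sum_v\kappa_{r,v}(z_v),\qquad \sup_r\mathbb E_bF_r^4<\infty,\qquad \mathbb E_b\sum_v|\kappa_{r,v}|^2\to0. \tag{5}$$
For each $r$, the sum runs over non-root core vertices of bounded depth, and the coefficients $\kappa_r\in\mathbb R$ and $\kappa_{r,v}\in\mathbb R^K$ are bounded and $\mathcal B$-measurable.

Informally, $\mathcal N_b$ holds the directions that the tree does not amplify, and $\mathcal G_b$ holds those that the algorithm can search for.

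**Lemma 1.** *For almost every $t$, $h_i\in\mathcal N_{b_i}$ for all $i\le j$.*

*Proof.* Since $\pi_k\ell_o(k)$ is a posterior probability, $\ell_o$ is a martingale in $t$. Hence $m(t)=\sum_b\mathbb E_b|\ell_o|^2$ is nondecreasing. Take $t$ where $m'(t)$ exists and is finite.

Raising $t$ by $\gamma$ reveals each hidden bit with probability $\gamma/(1-t)$. The gain in $m$ is at least the gain from revealing only the new bits in $S_i$ at depth $L$. A single such bit at $v$ equals one with conditional probability $s=\pi^T\Gamma_{ov}h_i\le1$. In that case it moves $\ell_o$ by $D_{ov}h_i/s$, so its mean squared effect is at least $|D_{ov}h_i|^2$.

A vertex of kind $b_i$ carries a hidden bit of round $i$ with probability $\beta(1-t)$, independently of $D_{ov}$. Therefore

$$m(t+\gamma)-m(t)\ge\beta\gamma A_L^{b_i}(h_i)-C_L\gamma^2.$$

This gives $A_L^{b_i}(h_i)\le m'(t)/\beta$ for all $L$. ∎

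**Lemma 2.** *If $\mathcal G_b\subseteq\mathcal N_b$ for every $b\in[M]$, then $\rho\le1$.*

*Proof.* Taking $F_r=x^T\ell_o$ in (5) shows that $\mathcal G_b$ contains the range of $\mathbb E_b\ell_o\ell_o^T$. Thus $\ell_w\in\mathcal G_b$ almost surely for every core vertex $w$ of kind $b$.

Suppose $\rho>1$, and choose $1<\rho_1<\rho<\rho_2<\rho_1^2$. Then $a_l\le C\rho_2^l$ for all $l$. Since $a_l\rho_1^{-l}\to\infty$, infinitely many $\Lambda$ satisfy

$$a_l\le\rho_1^{\,l-\Lambda}a_\Lambda\qquad(0\le l\le\Lambda). \tag{6}$$

Fix $L\ge1$, let $\Lambda\to\infty$ through these values, and put $L'=\Lambda-L$.

*Step 1: a statistic of the form (5).* For core $v$, define

$$\xi_v=e_{z_v}-\mathbb E[e_{z_v}\mid\mathcal B],\qquad W_{ov}=\operatorname{diag}(\pi)^{-1}\,\mathbb E[e_{z_o}\xi_v^T\mid\mathcal B].$$

Column $k$ of $W_{ov}$ equals $\mathbb P(z_v=k\mid\mathcal B)\,(\Psi_{ov}(e_k)-\ell_o)$, and the probability here is at least $1/C$. In particular $\|W_{ov}\|\le Cd_{ov}$.

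For a unit vector $x$, let $F=a_\Lambda^{-1}\sum_vx^TW_{ov}\xi_v$, summed over core vertices at depth $L'$. Its vector of class means is $\Sigma_bx$, where

$$\Sigma_b=a_\Lambda^{-1}\,\mathbb E_b\sum_vW_{ov}W_{ov}^T.$$

By (6), $\Sigma_b$ is bounded, and the expected sum of squared coefficients of $F$ is at most $C/a_\Lambda\to0$.

*Step 2: the fourth moment.* Expand $F^4$ over $v_1,\dots,v_4$. Cut the union of their paths from $o$ into segments. Each segment starts at $o$ or at a child of a branch point, and ends at the next branch point or at some $v_i$. Call it *shared* if it lies on at least two of the four paths, and *private* otherwise.

By (4), the four coefficients give each shared segment at least two factors of its $d$, and each private segment one. Given $\mathcal B$ and the labels at the starts of the private segments, the corresponding $\xi_{v_i}$ are independent of each other and of the remaining ones. If the private segment of $v_i$ starts at $w$, then (3) gives $|\mathbb E[\xi_{v_i}\mid\mathcal B,z_w]|\le Cd_{wv_i}$. So every segment contributes at most $C$ times its $d^2$.

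Apply the branching property from the bottom up. The quadruples with a given shape and given segment lengths contribute at most $Ca_\Lambda^{-4}\prod a_{\text{length}}$ to $\mathbb E_bF^4$.

Let $l_i$ be the depth at which the private segment of $v_i$ starts, with $l_i=L'$ if $v_i$ is repeated. By (6), $a_{L'-l_i}/a_\Lambda\le\rho_1^{-l_i}$. Also, $\sum_il_i$ is at least twice the total shared length. Hence the contribution is at most $C\prod(\rho_2/\rho_1^2)^{\text{length}}$, with the product over shared segments.

There are boundedly many shapes and at most three shared segments, whose lengths determine the others. Summing shows that $\mathbb E_bF^4\le C$. Every limit point of $\Sigma_b$ therefore has range in $\mathcal G_b$. If $\Pi_b$ is the orthogonal projection onto $\mathcal G_b$, then

$$\operatorname{tr}\big((I-\Pi_b)\Sigma_b\big)\to0. \tag{7}$$

*Step 3: the contradiction.* Let $v$ be a core vertex at depth $\Lambda$, and let $w$ be its ancestor at depth $L$, of kind $b$. Define $W_{wv}$ within the subtree of $w$. The image of $\Psi_{ov}$ is the convex hull of the points $\Psi_{ov}(e_k)$, so

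$$d_{ov}\le C\max_k\big|\Psi_{ow}(\Psi_{wv}(e_k))-\Psi_{ow}(\ell_w)\big|.$$

By (3), this is at most $C\|D_{ow}W_{wv}\|+C|D_{ow}\ell_w|\,\|W_{wv}\|$. Since $\ell_w\in\mathcal G_b$,

$$d_{ov}\le C\|D_{ow}\Pi_b\|\,d_{wv}+C\|(I-\Pi_b)W_{wv}\|.$$

Square, sum and use the branching property. Restricting to core $v$ changes the expected left side only by the factor $1-J\beta$. The hypothesis bounds $\mathbb E\sum_w\|D_{ow}\Pi_{\operatorname{kind}(w)}\|^2$ uniformly in $L$. With (7), we obtain

$$a_\Lambda\le Ca_{L'}+C_L\,o(a_\Lambda).$$

By (6), $1\le C\rho_1^{-L}$, which is false for large $L$. ∎

**Lemma 3.** *If $\rho\le1$, then $\lim_{\eta\to0}\operatorname{Acc}(p,\varepsilon,\eta)\le\mathbb E_0\max_k\mathbb P(z_o=k\mid\mathcal B)$.*

*Proof.* Declare each non-root core vertex open with probability $s=(1-\varepsilon)/(1-J\beta)<1$. Reveal the label of each vertex on an open path from $o$ with probability $\eta$. Together with $\mathcal B$, this contains all of the oracle's information.

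Let $\ell_o^{(r)}$ be the likelihood using $\mathcal B$ and the revealed labels at depths $1,\dots,r$. Put $x_r=\max_b\mathbb E_b|\ell_o^{(r)}-\ell_o|^2$, so $x_0=0$.

To bound $x_{r+L}$, first add the revealed labels strictly below the depth-$L$ vertices, one vertex $v$ at a time. The changes in the root likelihood are orthogonal martingale increments. The change due to $v$ vanishes unless its path is open. Otherwise it is at most $C\tilde d_{ov}|\ell_v^{(r)}-\ell_v|$, where $\tilde d_{ov}$ uses the likelihoods already updated.

For fixed $L$, $\tilde d_{ov}$ is a Lipschitz function of those likelihoods. By the branching property, the squared increments have total expectation at most $(Cs^La_L+C_L\sqrt{x_r})\,x_r$. The probability that any label at depth at most $L$ is revealed is at most $C_L\eta$. Hence

$$x_{r+L}\le Cs^La_L\,x_r+C_L\big(x_r^{3/2}+\eta\big).$$

Since $s\rho<1$, we can choose $L$ with $Cs^La_L\le1/4$. For small $\eta$, induction gives $x_{iL}\le2C_L\eta$ for every $i$. Let $i\to\infty$ and then $\eta\to0$. ∎

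### B. From trees to data

We use the incompressibility method (Li and Vitányi, 2008). Write view $m$ as a class-preserving permutation $\sigma_m$ applied to a fixed representative of its orbit. Let $\omega$ consist of $\sigma_1,\dots,\sigma_M$ and the algorithm's coins. It ranges over a finite set $\Omega$.

All programs are given $N$, $z$ and the representatives for free. Call $\omega$ *compressible* if a program of at most $\log_2|\Omega|-2n/N-1$ bits outputs it. Counting programs shows that a uniform $\omega$ is compressible with probability at most $e^{-n/N}$.

**Proposition 1.** *There is an $N$ for which the following holds. Suppose that $n\ge N$, (A2) holds, $\omega$ is not compressible, at most $n/N$ subjects are altered, and $p\in\mathcal P_c$ is within $1/N$ of the empirical table. Then some output has accuracy at least $\operatorname{Acc}(p,\varepsilon,1/N)-\varepsilon$.*

Suppose this is false, and take a counterexample for each $N$, with table $p_N$. We pass to subsequences freely, so assume $p_N\to p\in\mathcal P_c$. Limits below are as $N\to\infty$. We use three facts.

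**(F1)** Suppose a subset of $\Omega$ is output by a program of length $o(n)$ and has uniform probability at most $e^{-\gamma n}$, for fixed $\gamma>0$. Then it eventually excludes $\omega$. Otherwise the index of $\omega$ in the set would compress it.

**(F2)** Consider a function of independent uniform permutations and independent coordinates, of total size $n'$. If a transposition or a change of one coordinate moves it by at most $B$, then it deviates from its mean by $x$ with probability at most $2e^{-x^2/(2B^2n')}$ (McDiarmid, 1989).

**(F3)** Every $r$-separated subset of $\{Hw:|w|\le B\}$ has at most $\exp(CB^2\|H\|_F^2/r^2)$ points, by Sudakov's inequality (Vershynin, 2018).

A superscript $\circ$ marks objects built from the unaltered views. Call a system $(b_i,h_i)_{i\le j}$ *realized* if there are branches of the algorithm, with views $b_i$ and bits $y$, and auxiliary bits $y^\circ=Y(\omega)$, with these properties.

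**(R1)** The bits $y$ and $y^\circ$ differ on $o(n)$ subjects.

**(R2)** The map $Y$ is computed on all of $\Omega$ by a program of length $o(n)$. It is unchanged if a reserve $S_i$, $i>j$, is retagged, or is permuted within classes in any set of views.

**(R3)** For $i=0$ and each $i>j$, $|S_i|/n$ converges to its assignment probability. For each kind and fixed depth, the empirical law of the unaltered labeled trees rooted in $S_i$, with bits $y^\circ$ and finitely many tag digits, converges to that of the system's tree. All but $o(n)$ of these trees have no repeated subject.

By (A2), each subject lies in boundedly many unaltered trees of fixed depth. The initial emptying of lists changes only $O(n/N)$ of them. So alterations and incorrect bits affect $o(n)$ trees of any fixed depth.

**Lemma 4.** *The empty system is realized.*

*Proof.* For uniform $\omega$, explore a tree while revealing the permutations only as needed. When a new subject is reached in one view, its position in each other view is uniform among the unrevealed positions of its class. Its type and list labels therefore follow $p_m(\cdot\mid k)$ up to $o(1)$. By (A2), a repeated subject occurs with probability $O(1/n)$.

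This gives the expected counts in (R3). A transposition or a change of one subject's coins changes each count by $O(1)$. Apply (F2) and (F1). ∎

**Lemma 5.** *Suppose a system of length $j<J$ is realized, and that $\mathcal G_b\not\subseteq\mathcal N_b$ for some $t$ and $b$. Then it has a realized extension by a pair $(b,h)$ with $h\notin\mathcal N_b$.*

*Proof.* Take $f\in\mathcal G_b\setminus\mathcal N_b$ and write $S=S_{j+1}$. For $u\in\mathbb R^S$, let $\bar u$ replace each entry by its class average.

*Step 1: the first two rules.* Take $F_r$ as in (5), with class means tending to $f$. By approximation in $L^4$, we may assume that its coefficients are rules. Fix an integer $R>1+\sup_r\mathbb E_bF_r^4$.

Use these rules for $q$ and $H$. Let $u^*=q+Hw^*$, where $w^*_{i,k}=\mathbf 1\{z_i=k\}$. Let $r$ grow slowly enough with $N$ that the rules are among the first $N$ and have descriptions of length $o(n)$. By (R1) and (R3), sufficiently slow growth also ensures that:

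- $u^*\in\mathcal U$, and its class means tend to $f$;
- $\|H^\circ\|_F^2\le\nu n$ for a rational $\nu\to0$ with $O(\log n)$ digits;
- $[q,H]$ and $[q^\circ,H^\circ]$ differ in $o(n)$ rows.

*Step 2: the third rule.* Since $f\notin\mathcal N_b$, we can choose $L,b_0,k$ to make

$$\alpha=\mathbb E_{b_0}\sum_v(D_{ov}f)(k)^2$$

as large as we like. The sum runs over kind-$b$ leaves in $S$ at depth $L$. Put

$$T_v=\frac{(D_{ov}f)(k)}{\sqrt\alpha},\qquad \chi=\mathbf 1\{z_o=k\}-\mathbb P(z_o=k\mid\mathcal B).$$

These leaves show no bit, so $\ell_v=\mathbf 1$. Hence, for every $f'$,

$$\lambda(f'):=\mathbb E_{b_0}\Big[\chi\sum_vT_vf'(z_v)\Big]=\pi_k\,\mathbb E_{b_0}\sum_vT_v\,(D_{ov}f')(k).$$

Approximate $T_v$ and the posterior probability in $\chi$ by fixed rules, keeping $|\chi|\le1$. By Cauchy–Schwarz, a close enough approximation satisfies

$$\mathbb E_{b_0}\sum_vT_v^2<2,\qquad\lambda(f)\ge c\sqrt\alpha-1,\qquad|\lambda(f')|\le C|f'|\ \text{ on }\mathcal N_b. \tag{8}$$

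Use this rule for $T$. Both $T$ and $T^\circ$ have bounded entries and boundedly many nonzero entries in each row and column. They differ in $o(n)$ rows, and $\|T^\circ\|_F^2\le2n$ eventually. Below, $C$ does not depend on $\alpha$ or $L$.

*Step 3: decoupling.* For a fixed integer $B$, let $\mathcal E_B=\{q^\circ+H^\circ w:|w|^2\le Bn\}$. By (F3), it has an $o(\sqrt n)$-net of size $e^{o(n)}$. Let $\phi$ be a fixed bounded, continuous, rational piecewise linear function, applied entrywise. Let $\Phi(x)$ be one of the following:

- $|T^\circ(x-\bar x)|^2$;
- one of the tree counts in (R3) for $j+1$, averaged over independent bits on $S$ with means $x_i$. In this case $\phi$ takes values in $[0,1]$.

Let $\bar\Phi$ be the average of $\Phi$ over the tags in $S$ and over class-preserving permutations of the coordinates of $x$. We claim that

$$\sup_{x\in\mathcal E_B}\big|\Phi(\phi(x))-\bar\Phi(\phi(x))\big|=o(n). \tag{9}$$

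Act on $\Omega$ by retagging $S$ and applying one class-preserving permutation of $S$ to all views other than $b$. By (R2), this permutes the rows of $[q^\circ,H^\circ]$, and hence the coordinates of $\mathcal E_B$. It fixes $T^\circ$, the trees rooted outside $S$ as seen after $j$ rounds, and the identities of their kind-$b$ leaves.

On bounded vectors, $\Phi$ is $O(1)$-Lipschitz in $\ell_1$, and one tag changes it by $O(1)$. On each orbit, apply (F2) and a union bound over the net. For fixed rational $\zeta>0$, the event that $\|H^\circ\|_F^2\le\nu n$ and the supremum in (9) exceeds $\zeta n$ then has exponentially small probability. A program of length $o(n)$ lists this event, since real polynomial inequalities are decidable. Now (F1) proves (9).

*Step 4: the value of (2).* Each class has at least $c\beta n/2$ members in $S$. Averaging over class-preserving permutations $\sigma$ therefore gives

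$$\mathbb E_\sigma|T^\circ\sigma(x-\bar x)|^2\le\frac{\|T^\circ\|_F^2\,|x|^2}{c\beta n/2-1}\le C|x|^2.$$

Suppose $u=q+Hw$ with $|w|^2\le Bn$ and $\sum u_i^4\le Bn$. It agrees with some $x\in\mathcal E_B$ outside $o(n)$ coordinates. If $\phi$ clips at $\pm B'$, then $|u-\phi(x)|\le\sqrt{Bn}/B'+o(\sqrt n)$. The fourth-moment bound also gives $|(T-T^\circ)(u-\bar u)|=o(\sqrt n)$. Apply (9) and let $B'\to\infty$. Uniformly over such $u$,

$$|T(u-\bar u)|\le C|u|+o(\sqrt n). \tag{10}$$

Given $X\in\mathcal X$, take a Gaussian vector $w$ such that $(1,w)$ has second-moment matrix $Z$, and put $u=q+Hw$. Then

$$\mathbb Euu^T=X,\qquad\mathbb E|w|^2\le Kn,\qquad\mathbb E\sum u_i^4\le3Rn.$$

The conditions for (10) fail with probability at most $C/B$. By Cauchy–Schwarz, that event contributes at most $C\|T\|^2n/\sqrt B$ to $\mathbb E|T(u-\bar u)|^2$. Taking $B$ large gives $\mathbb E|T(u-\bar u)|^2\le Cn$.

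All vectors $T\bar u$ lie in one subspace of dimension at most $K$. Its orthogonal projection is feasible in (2), so (2) has value at most $Cn$.

*Step 5: a new direction.* Since $u^*u^{*T}\in\mathcal X$, the vector $Tu^*$ is within $C\sqrt n$ of $E$. Its norm is below $N\sqrt n$ for large $N$. Some branch of step 3 of the algorithm therefore finds $u\in\mathcal U$ with $|Tu-Tu^*|\le C\sqrt n$. Applying (10) to both vectors gives

$$|T^\circ(\bar u-\bar u^*)|\le C\sqrt n.$$

Along a subsequence, the empirical law of $u$ in each class $k'$ converges to a law $\mu_{k'}$. The fourth-moment bound makes the class means converge to the vector $f_u$ of means of these laws, and $|f_u|\le C$.

Take the inner product of $T^\circ(\bar u-\bar u^*)$ with the values of $\chi$ on $S_0$. By (R3), $|\lambda(f_u-f)|\le C$. If $\alpha$ was chosen large enough, (8) forces $f_u\notin\mathcal N_b$. Now

$$f_u(k')=\int\big(\mu_{k'}((\tau,\infty))-\mathbf 1\{\tau<0\}\big)\,d\tau,\qquad\mathbf 1\in\mathcal N_b.$$

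So there is a $\tau$, not an atom of any $\mu_{k'}$, with $h=(\mu_{k'}((\tau,\infty)))_{k'}\notin\mathcal N_b$. Choose branches with thresholds $\tau_N\to\tau$.

*Step 6: the extension is realized.* Outside $o(n)$ coordinates, $u$ equals a point of $\mathcal E_K$. That point is within $o(\sqrt n)$ of a point $x$ of a net computed from $[q^\circ,H^\circ]$. By (F3), the index of $x$ takes $o(n)$ bits.

Extend $Y$ by storing this index and setting $y_i^\circ=\mathbf 1\{x_i>\tau_N\}$ on $S$. On inputs where the index is out of range, output zeros. Since $\tau$ is not an atom, (R1) holds. Permuting or retagging later reserves does not change $[q^\circ,H^\circ]$, so (R2) holds.

For (R3), fix $\zeta>0$ and choose a ramp $\phi$ near $\tau$ with $\|\phi(x)-y^\circ\|_1\le\zeta n$ on $S$ eventually. By (9), each tree count is within $O(\zeta n)+o(n)$ of its mean when the new bits are permuted within classes and the tags are redrawn. On a tree without repeated subjects, these permuted bits are asymptotically independent with means $h(z_v)$. Let $\zeta\to0$. ∎

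### C. Proofs of Proposition 1 and Theorem 1

Start from the empty system. At each stage, choose $t$ by Lemma 1. If some $\mathcal G_b\not\subseteq\mathcal N_b$, extend the system by Lemma 5.

By Lemma 1, the new $h$ lies outside the span of $\mathbf 1$ and the earlier $h_i$ with $b_i=b$. So there are at most $M(K-1)<J$ extensions. We end with a realized system to which Lemmas 2 and 3 apply.

Approximate its Bayes classifier by a rule, losing at most $\varepsilon/4$ in accuracy. The core has limiting proportion at least $1-\varepsilon/2$. By (R1) and (R3), some output has limiting accuracy at least

$$\lim_{\eta\to0}\operatorname{Acc}(p,\varepsilon,\eta)-3\varepsilon/4. \tag{11}$$

It remains to compare $p_N$ with $p$. For some $\gamma_N\to0$, every conditional law in $p_N$ is a mixture giving weight $1-\gamma_N$ to the corresponding law in $p$. Generate the $p_N$-tree from these mixtures, and also reveal the label of every non-root vertex that uses another component. Observations at or below a revealed label carry no further information about the root. Hence

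$$\operatorname{Acc}(p_N,\varepsilon,1/N)\le\operatorname{Acc}(p,\varepsilon,1/N+M\gamma_N)+o(1).$$

Together with (11), this contradicts the choice of counterexamples and proves Proposition 1.

For Theorem 1, take $\delta=1/N$ and $n_0=N$. Let $\mathcal F$ be the event, determined by the views and the coins, that the conclusion fails for some permitted alteration and table. Under the product of the laws of the views, (A1) lets us take $\omega$ uniform given the orbits. Thus $\mathcal F$ has probability at most $e^{-\delta n}$ under that law. Under the true law, the data-processing inequality gives $\mathcal D\ge\delta n\,\mathbb P(\mathcal F)-\log2$. ∎

### D. Proofs of the corollaries

*Corollary 1.* Each output is constant on the cells of the refinement, so the purity is at least its accuracy. For selection, Hoeffding's inequality estimates all $Q$ accuracies to within $\varepsilon/2$. ∎

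*Corollary 2.* This is the second-moment calculation of Kesten and Stigum (1966). Represent the classes by the unit vertices $\mathbf s_k$ of a centered regular simplex, and put $s=1-\varepsilon$. At depth $L$, let $Y_v=\mathbf s_{z_v}/\eta$ if the label is revealed, and $0$ otherwise. At a higher vertex using $M'$ views, sum over the retained children and divide by $s\theta gM'$.

Then $\mathbb E[Y_v\mid z_v]=\mathbf s_{z_v}$. If $V$ bounds the conditional variance at the children, the conditional variance at the parent is at most

$$\frac{1-\theta^2+\big((1+V)/s-1\big)/g}{M'\theta^2}.$$

For $M'=M-1$ and small $\varepsilon$, this map is a contraction whose fixed point does not depend on $\eta$. At the root $M'=M$. As $L\to\infty$ and then $\varepsilon\to0$, the variance bound at the root tends to half the displayed fraction in the corollary. The nearest simplex vertex is wrong only if the squared error is at least $1/2$. Apply Markov's inequality. ∎

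*Corollary 3.* Give each pair of subjects a uniform color in $[M]$. View $m$ keeps the edges of color $m$, except those at vertices having more than $g$ such edges. Lists are randomly ordered, and types are their lengths.

Conditions (A1) and (A2) hold. Each pair contributes $O(n^{-2})$ to the dependence between color classes, so $\mathcal D=O(1)$. One edge change alters $O(g)$ lists. The empirical table converges in probability to a table satisfying (1) for some $c>0$, in which children copy their parent's label independently.

Take $M$ large, then $g$ large and $\varepsilon$ small. The offspring law of the oracle's tree approaches Poisson$(d)$, together with its first two moments. Its mean $d'$ then satisfies $d'\theta^2>1$ with a fixed margin. The preceding calculation gives the variance recursion $V\mapsto C+V/(d'\theta^2)$.

Each subtree therefore yields a guess of its root label with a symmetric error probability bounded away from $1/2$, uniformly in these choices and in $\eta>0$. By adding noise, we make this error probability a fixed constant. The guesses at depth $L$ are independent given the labels.

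Yu and Polyanskiy (2023) prove that the limit defining $p^*$ is unchanged when the labels at depth $L$ are independently flipped with any fixed probability below $1/2$. Fix $L$ large, and then choose $M,g,\varepsilon$ so that the first $L$ levels are close in law to the Poisson tree and $\varepsilon\le\gamma/2$. The oracle's accuracy is then at least $p^*-\gamma/2$ for every $\eta>0$. Apply Theorem 1. ∎
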